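# Convergence limits of the kernel LMS algorithm over all pre-tuned dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel least-mean-square (KLMS) algorithm with a pre-tuned dictionary leaves the designer free to place $M$ Gaussian kernels and to choose a step size. We study how much this freedom can speed up mean-square convergence for Gaussian inputs in dimension $L$. Every design has a time constant of at least $\exp\{(1-o(1))T_-\}$, where $T_-$ is an explicit multiple of $M^{1/L}$. This exponent is attained as $L$ grows, by dictionaries lying on a thin shell. For scalar inputs the optimal exponent is a larger one, $T_+$, which is also optimal in every dimension if the step size is bounded. In each dimension $L\ge3$, and for white inputs in dimension two, $T_+$ can be beaten. The fastest dictionaries are then necessarily hollow: they have no element near the input mean, and they use a step size exponential in $M^{1/L}$.

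**Index terms:** Kernel least-mean-square algorithm, dictionary design, mean-square stability, lower bounds

## 1. Introduction

Kernel adaptive filters identify a nonlinear system by running a linear adaptive algorithm on kernel evaluations of its input [1]. The simplest of them is KLMS. Its regressor is determined by a dictionary, usually selected by approximate linear dependence [2] or by coherence [3]. Honeine [4] showed that such rules control the eigenvalues of the dictionary's Gram matrix. Convergence speed, however, depends on the second and fourth moments of the regressor.

Parreira et al. [5] computed these moments for random dictionaries. Chen, Gao, Richard and Bermudez [6] treated an arbitrary fixed dictionary, obtained the matrix that governs mean-square convergence, and proposed their model as a basis for dictionary design. Takizawa et al. [7] extended it to a preconditioned update. These works evaluate a given design and do not say how good the best design can be.

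The closest known limits come from approximation theory. Belkin [8] proved that the eigenvalues of smooth radial kernels on a bounded domain decay at least like $\exp(-ck^{1/L})$ for every measure, and deduced limits for gradient descent with bounded step sizes. Karvonen and Oates [9] quantify the ill-conditioning of Gaussian Gram matrices. Janz et al. [10] determine their largest effective dimension on a cube up to constant factors. We borrow the principle, used in [8, 10], of splitting a kernel into a low-rank part and a small remainder. Those bounds depend on the domain, whereas a KLMS designer may move the centers arbitrarily far out. Stability then permits arbitrarily large step sizes.

In this paper, we minimize the mean-square time constant $\tau$ of [6] jointly over the dictionary and the step size. Let $\sigma$ be the kernel bandwidth and $\sigma_1^2,\dots,\sigma_L^2$ the eigenvalues of the input covariance. Define

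$$
\begin{aligned}
T_+(M)&=\Big[L!\,M\prod_{\ell}\operatorname{arccosh}\Big(1+\frac{\sigma^2}{\sigma_\ell^2}\Big)\Big]^{1/L},\\
T_-(M)&=\Big[L!\,M\prod_{\ell}\operatorname{arccosh}\Big(1+\frac{\sigma^2}{\sigma_\ell^2+\sigma^2/4}\Big)\Big]^{1/L}.
\end{aligned}\tag{1}
$$

Our main results, as $M^{1/L}\to\infty$, are the following.

| Setting | Smallest possible $\log\tau$ | Theorems |
|---|---|---|
| Any $L$ | at least $(1-o(1))T_-$ | 1 |
| $L\to\infty$ | $(1+o(1))T_-$ | 4 |
| $L=1$ | $(1+o(1))T_+$ | 2, 3 |
| Any $L$, bounded step size | $(1+o(1))T_+$ | 3 |
| Fixed $L\ge3$, or $L=2$ with white input | at most $(1-c)T_+$, $c>0$ | 5 |

## 2. KLMS algorithm

### 2.1. Problem formulation

A dictionary $\omega$ is given by distinct centers $x_{\omega_1},\dots,x_{\omega_M}\in\mathbb R^L$. Put $\kappa_j(x)=\exp(-\|x-x_{\omega_j}\|^2/2\sigma^2)$, $\kappa=(\kappa_1,\dots,\kappa_M)^\top$, and $f_v=v^\top\kappa$ for $v\in\mathbb R^M$. With step size $\eta>0$, the update is

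$$
\alpha(n+1)=\alpha(n)+\eta\,\big[y(n)-f_{\alpha(n)}(x(n))\big]\,\kappa(x(n)).\tag{2}
$$

Let $R=E\{\kappa\kappa^\top\}$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_M$, and set $\lambda_k=0$ for $k>M$. In the model of [6], the weight-error correlation matrix obeys $X(n+1)=G(X(n))+\eta^2J_{\min}R$, where $J_{\min}$ is the minimum mean-square error and

$$
G(X)=E\{(I-\eta\kappa\kappa^\top)\,X\,(I-\eta\kappa\kappa^\top)\}.\tag{3}
$$

The matrix of $G$ is the matrix $G_\omega$ of [6]. The model is exact when the inputs are independent and $y(n)$ is some $f_v(x(n))$ plus independent zero-mean noise.

### 2.2. Optimal time constant

A design $(\omega,\eta)$ is *stable* if the spectral radius $\rho(G)$ is less than one. Its time constant is $\tau=1/(1-\rho(G))$. We write $\tau^*(M)$ for the infimum of $\tau$ over stable designs with $M$ centers.

The map $G$ preserves positive semidefiniteness. By the Perron–Frobenius theorem for such maps [11], $\rho(G)$ is an eigenvalue with a positive semidefinite eigenvector, which can be taken real. See [12] for the corresponding stability threshold of stochastic gradient descent. Since $G$ is symmetric,

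$$
1-\rho(G)=\min_{X\succeq0,\ \|X\|_F=1}\Big[2\eta\operatorname{tr}(RX^2)-\eta^2E\{(\kappa^\top X\kappa)^2\}\Big].\tag{4}
$$

Every stable design therefore satisfies

$$
\tau\ge\frac1{2\eta\lambda_M},\qquad \eta\,E\{(\kappa^\top X\kappa)^2\}\le2\operatorname{tr}(RX^2)\quad\text{for all }X\succeq0.\tag{5}
$$

In particular $\eta\lambda_1\le2$, by Jensen's inequality. Conversely, suppose that

$$
E\{f_v^4\}\le\Gamma\,\|v\|^2\,E\{f_v^2\}\quad\text{for all }v.\tag{6}
$$

Diagonalizing $X$ and applying Cauchy–Schwarz gives $E\{(\kappa^\top X\kappa)^2\}\le M\Gamma\operatorname{tr}(RX^2)$. By (4),

$$
\eta=\frac1{M\Gamma}\ \text{ is stable and yields }\ \tau\le\frac{M\Gamma}{\lambda_M}.\tag{7}
$$

## 3. Performance analysis

### 3.1. Preliminaries and assumptions

**Assumption 1.** *The inputs are independent $\mathcal N(0,R_{xx})$ vectors. The ratios $u_\ell=\sigma^2/\sigma_\ell^2$ lie in a fixed compact subinterval of $(0,\infty)$.*

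We rotate coordinates so that $R_{xx}$ is diagonal. Constants $C$ depend only on this interval and on any displayed subscript, and may change from line to line. Unless stated otherwise, limits are taken as $M^{1/L}\to\infty$, with $L$ fixed or not. Since $T_\pm\asymp LM^{1/L}$, the quantities $L$, $\log M$ and $L\log(T_\pm/L)$ are all $o(T_\pm)$.

Operations on parameter vectors are entrywise, and a scalar stands for a constant vector. Set

$$
\bar u=\frac{4u}{u+4},\qquad\theta=u-\bar u,\qquad\tilde u=u-\frac{\bar u}2=\theta+\frac{\bar u}2,\qquad b=\frac{2(u+2)}{u+4}<2.\tag{8}
$$

Rescale the centers to points $z_j$ with coordinates $z_{j,\ell}=x_{\omega_j,\ell}/(\sigma\sqrt{u_\ell+2})$. Write $s[z]=\sum_\ell s_\ell z_\ell^2$ and

$$
K_{s,a}(z,z')=\exp\big(-\tfrac12s[z]-\tfrac12s[z']-\tfrac12a[z-z']\big).\tag{9}
$$

The same symbol denotes the matrix of this kernel on $z_1,\dots,z_M$.

**Moments.** Completing squares gives

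$$
R=c_2K_{u,1},\qquad E\{\kappa_i\kappa_j\kappa_k\kappa_l\}=c_4\int g_ig_jg_kg_l\,d\zeta,\qquad g_j(\zeta)=e^{-\tilde u[z_j]/2-b[\zeta-z_j]}.\tag{10}
$$

The second identity uses the substitution $x_\ell=4\sigma\sqrt{u_\ell+2}\,\zeta_\ell/(u_\ell+4)$. The factors $c_2,c_4\in[C^{-L},C^L]$ do not depend on the dictionary.

If $\delta>0$ and $b+\delta\le a\le2$, then $e^{-b[\cdot]}$ is the convolution of $e^{-a[\cdot]}$ with a Gaussian function $g$ satisfying $\|g\|_{4/3}\le C_\delta^L$. Apply Young's inequality $\|F*g\|_4\le\|F\|_2\|g\|_{4/3}$ to $F=\sum_jv_je^{-\tilde u[z_j]/2-a[\cdot-z_j]}$. This gives

$$
E\{f_v^4\}^{1/2}\le C_\delta^L\;v^\top K_{\tilde u,a}\,v.\tag{11}
$$

**Hermite expansion.** Let $s$ have entries in a fixed compact subset of $(0,\infty)$. Put

$$
\beta=\beta(s)=\operatorname{arccosh}(1+s),\qquad\gamma=\sinh\beta,\qquad T_s(k)=\Big(L!\,k\prod_\ell\beta_\ell\Big)^{1/L}.
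$$

Thus $T_+=T_u$ and $T_-=T_{\bar u}$. With $h_k$ the orthonormal Hermite functions, define $H_\nu(z)=\prod_\ell\gamma_\ell^{1/4}h_{\nu_\ell}(\sqrt{\gamma_\ell}\,z_\ell)$ for $\nu\in\mathbb N_0^L$. Mehler's formula [13], which underlies the usual eigenexpansion of the Gaussian kernel [14], states that for $p>0$

$$
\sum_\nu e^{-p\beta\cdot\nu}H_\nu(z)H_\nu(z')=\prod_\ell\Big(\frac{\gamma_\ell}{\pi(1-e^{-2p\beta_\ell})}\Big)^{1/2}K_{s_p,a_p}(z,z'),\tag{12}
$$

where $s_p=\gamma\tanh(p\beta/2)$ and $a_p=\gamma/\sinh(p\beta)$. For $p=1$ the kernel on the right is $K_{s,1}$. We denote its reproducing kernel Hilbert space by $\mathcal H_s$.

Let $V_t=\operatorname{span}\{H_\nu:\beta\cdot\nu\le t\}$. Comparing the cubes $\nu+[0,1)^L$ with two simplices gives, for $t\ge0$,

$$
\frac{t^L}{L!\prod\beta_\ell}\le\dim V_t\le\frac{(t+\sum\beta_\ell)^L}{L!\prod\beta_\ell}.\tag{13}
$$

There is a constant $A$ such that, for $t\ge L$ and $F\in V_t$,

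$$
\|F\|_{\mathcal H_s}^2\le C^Le^t\|F\|_2^2,\qquad\int\big(\|\nabla F\|^2+\|z\|^2F^2\big)\le At\,\|F\|_2^2.\tag{14}
$$

The first bound follows from (12). The second follows from $\sum_\ell(-\gamma_\ell^{-1}\partial_\ell^2+\gamma_\ell z_\ell^2)H_\nu=(2|\nu|+L)H_\nu$. Hence the ball $B_t=\{\|z\|^2\le4At\}$ carries at least $3/4$ of $\|F\|_2^2$. Its volume is at most $(Ct/L)^{L/2}$, which is $e^{o(t)}$ when $t/L\to\infty$.

### 3.2. Lower bound for arbitrary dictionaries

Partition $\mathbb R^L$ into the unit cubes of the integer lattice. Consider weights $\mu_j\ge0$ whose sum over the points of any one cube is at most $\bar\mu$. Then, for $0<p<1$,

$$
\lambda_k\Big(\big[\sqrt{\mu_i\mu_j}\,K_{s,1}(z_i,z_j)\big]_{ij}\Big)\le\bar\mu\,C_p^L\,e^{-(1-p)T_s(k)}.\tag{15}
$$

To see this, split the expansion of $K_{s,1}$ at $t=T_s(k)-\sum\beta_\ell-1$. By (13), the terms with $\beta\cdot\nu\le t$ have total rank less than $k$. In the other terms, $e^{-\beta\cdot\nu}\le e^{-(1-p)t}e^{-p\beta\cdot\nu}$. By (12), they form a positive semidefinite matrix of trace at most $C_p^Le^{-(1-p)t}\sum_j\mu_je^{-s_p[z_j]}$. Summing cube by cube proves (15).

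Stability supplies such weights. Fix a cube $Q$, and put $W=\sum_{z_j\in Q}e^{-\theta[z_j]}$. Let $X$ be diagonal, with $X_{jj}=e^{\bar u[z_j]/2}$ if $z_j\in Q$ and $X_{jj}=0$ otherwise. By (8) and (10), $\operatorname{tr}(RX^2)=c_2W$ and

$$
E\{(\kappa^\top X\kappa)^2\}\ge C^{-L}\sum_{z_i,z_j\in Q}e^{-\theta[z_i]-\theta[z_j]-b[z_i-z_j]}\ge C^{-L}e^{-2L}W^2.
$$

Condition (5) therefore implies

$$
\sum_{z_j\in Q}\eta\,e^{-\theta[z_j]}\le C^L\quad\text{for every cube }Q.\tag{16}
$$

With $\mu_j=\eta e^{-\theta[z_j]}$, we have $\eta R_{ij}=c_2\sqrt{\mu_i\mu_j}\,K_{\bar u,1}(z_i,z_j)$. Thus (15) bounds $\eta\lambda_k$, with $s=\bar u$ and $\bar\mu=C^L$. It also bounds $\lambda_M$, with $s=u$, $\mu_j=1$ and $\bar\mu=M$. Since $p$ is arbitrary, (5) and (16) give the following result.

**Theorem 1 (Universal limit).** *Under Assumption 1, uniformly over stable designs of all sizes,*

$$
\eta\lambda_k\le\exp\{-(1-o(1))T_-(k)\}\qquad\text{as }k^{1/L}\to\infty.
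$$

*In particular, $\log\tau^*(M)\ge(1-o(1))T_-(M)$. Every stable design of size $M$ also satisfies*

$$
\log\tau\ge(1-o(1))T_+(M)-\log\eta,\qquad\log\eta\le\min_j\theta[z_j]+CL.\tag{17}
$$

The first bound limits the actual learning curve, however large the dictionary is. Let $y(n)$ be $f(x(n))$ plus independent zero-mean noise, and let $\alpha(0)=0$. Using the inner product $\langle f,g\rangle=E\{f(x)g(x)\}$, define $\mathcal Kf=\sum_j\langle f,\kappa_j\rangle\kappa_j$. This operator has the same nonzero eigenvalues as $R$. Averaging (2) over the training data gives

$$
E\{f_{\alpha(n)}\}=f-(I-\eta\mathcal K)^nf.
$$

Any $k$-dimensional space of systems contains a unit-norm $f$ orthogonal to the first $k-1$ eigenfunctions of $\mathcal K$. As $|1-(1-w)^n|\le nw$ for $0\le w\le2$, this $f$ satisfies $\|E\{f_{\alpha(n)}\}\|\le n\eta\lambda_k$. Jensen's inequality now gives:

**Corollary (Identification time).** *For every stable design, every $k$-dimensional space of square-integrable systems contains a unit-norm $f$ such that $E\|f_{\alpha(n)}-f\|^2\ge1/4$ for all $n\le\exp\{(1-o(1))T_-(k)\}$.*

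### 3.3. Lower bound for scalar inputs and grids

By (17), a design can beat $T_+$ only by leaving a hole around the origin. We show that this never helps on a line. For $m$ real points with $r=\min_j|z_j|$, and any $\varepsilon>0$, we claim that

$$
e^{\theta r^2}\lambda_m(K_{u,1})\le C_\varepsilon\,e^{-(1-\varepsilon)\beta(u)m}.\tag{18}
$$

Fix $0<\delta<\min(1,\bar u/2)$. Put $\zeta_j=(z_j^2-r^2)^{1/2}$ and $q_k(w)=((1+\delta)w/2)^k/k!$. Comparing Taylor coefficients by means of $(2k)!\le4^k(k!)^2\le(2k+1)!$ gives two inequalities between positive semidefinite kernels:

$$
e^{zz'}\preceq C_\delta(1+zz')\sum_kq_k(z^2)q_k(z'^2),\qquad\sum_kq_k(\zeta^2)q_k(\zeta'^2)\preceq\cosh((1+\delta)\zeta\zeta').
$$

By the binomial theorem, the sequence $(q_k(z_j^2))_k$ is the convolution of $(q_k(\zeta_j^2))_k$ with $(q_k(r^2))_k$. The last sequence is nonnegative, with sum $e^{(1+\delta)r^2/2}$. Hence, for every $v$,

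$$
\sum_k\Big(\sum_jv_jq_k(z_j^2)\Big)^2\le e^{(1+\delta)r^2}\sum_k\Big(\sum_jv_jq_k(\zeta_j^2)\Big)^2.
$$

Now $K_{u,1}(z,z')=e^{-(1+u)(z^2+z'^2)/2}e^{zz'}$. These inequalities and the Schur product theorem yield

$$
\begin{aligned}
e^{\theta r^2}K_{u,1}&\preceq C_\delta\,e^{-(\bar u-\delta)r^2}\big[(1+z_iz_j)N_{ij}\big]_{ij},\\
N_{ij}&=e^{-(1+u)(\zeta_i^2+\zeta_j^2)/2}\cosh((1+\delta)\zeta_i\zeta_j).
\end{aligned}
$$

The matrix $N$ is the even part of $K_{s,1}$, with $s=(u-\delta)/(1+\delta)$, evaluated at the points $\sqrt{1+\delta}\,\zeta_j$. Its expansion (12) contains only the functions $H_{2k}$.

After multiplication by $1+z_iz_j$, the terms with $k<\lfloor(m-1)/2\rfloor$ have total rank less than $m$. Bounding the trace of the remaining terms as in (15), with $p=\delta$, we obtain

$$
e^{\theta r^2}\lambda_m(K_{u,1})\le C_\delta\,e^{-(1-\delta)\beta(s)(m-2)}\sum_j(1+r^2+\zeta_j^2)\,e^{-(\bar u-\delta)r^2-s_\delta\zeta_j^2}.
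$$

The sum is at most $C_\delta m$. Taking $\delta$ small proves (18).

Suppose next that the dictionary is a Cartesian product of sets of sizes $m_1,\dots,m_L$ on the principal axes of $R_{xx}$. Then $R$ is a Kronecker product, and $\min_j\theta[z_j]=\sum_\ell\theta_\ell r_\ell^2$, where $r_\ell=\min_j|z_{j,\ell}|$. By (17) and (18),

$$
\eta\lambda_M\le C_\varepsilon^L\exp\Big\{-(1-\varepsilon)\sum_\ell\beta(u_\ell)m_\ell\Big\}.
$$

The arithmetic–geometric mean inequality and (5) complete the argument.

**Theorem 2 (Scalar inputs and grids).** *Under Assumption 1, every stable design on such a grid, uniformly spaced or not, satisfies*

$$
\log\tau\ge(1-o(1))\,\frac{L}{(L!)^{1/L}}\,T_+(M).
$$

*For $L=1$, this covers every dictionary.*

### 3.4. Optimal dictionaries for bounded step sizes

All our constructions use the classical choice of Fekete points; see [15] for its use with Gaussian kernels. Suppose that a space $V\subset\mathcal H_s$ of dimension at least $M$ and a compact set $S$ satisfy

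$$
\|F\|_{\mathcal H_s}^2\le\Lambda\int_SF^2\quad\text{for all }F\in V.\tag{19}
$$

Take linearly independent $F_1,\dots,F_M\in V$. By (19) they remain independent on $S$. Choose $z_1,\dots,z_M\in S$ to maximize $|\det[F_i(z_j)]|$. By Cramer's rule, the Lagrange functions $P_j$ in their span, defined by $P_j(z_i)=\delta_{ij}$, satisfy $|P_j|\le1$ on $S$. Thus $\|P_j\|_{\mathcal H_s}^2\le\Lambda\operatorname{vol}S$. Since $v_j=\langle P_j,\sum_iv_iK_{s,1}(\cdot,z_i)\rangle_{\mathcal H_s}$, Cauchy–Schwarz gives

$$
\lambda_M(K_{s,1})\ge\frac1{M\Lambda\operatorname{vol}S}.\tag{20}
$$

Apply this with $s=u$, $t=T_+(M)$, $V=V_t$ and $S=B_t$. By (13) and (14), the resulting dictionary has $\lambda_M\ge e^{-t-o(t)}$. Since $f_v^2\le M\|v\|^2$, condition (6) holds with $\Gamma=M$. Combining (7) with (17) and Theorem 2, we have:

**Theorem 3 (Exact exponent for bounded step sizes).** *Under Assumption 1, there are dictionaries with $\eta=M^{-2}$ and $\log\tau\le(1+o(1))T_+(M)$. Every stable design with $\eta\le e^{o(T_+)}$ has $\log\tau\ge(1-o(1))T_+(M)$. If $L=1$, then without any restriction on the step size,*

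$$
\lim_{M\to\infty}\frac{\log\tau^*(M)}M=\operatorname{arccosh}\Big(1+\frac{\sigma^2}{\sigma_1^2}\Big).
$$

### 3.5. Optimal dictionaries in high dimension

We now let $L\to\infty$ and construct designs that attain the bound of Theorem 1. The main task is to show that the largest step size allowed by (17) is stable, up to a negligible factor.

**Choice of the shell.** Take $s=\bar u$ and $t=T_-(4L^2M)=(1+o(1))T_-(M)$. Then $D=\dim V_t\ge4L^2M$. On $B_t$, both $\theta[z]$ and $\bar u[z]$ take values in $[0,Ct]$. Cutting each range into $L$ closed intervals of length $\Delta=Ct/L$ covers $B_t$ by $L^2$ compact sets. One of them,

$$
S=\{z\in B_t:\ \theta_*\le\theta[z]\le\theta_*+\Delta,\ \ u_*\le\bar u[z]\le u_*+\Delta\},
$$

satisfies $\sum_{\beta\cdot\nu\le t}\int_SH_\nu^2\ge D/(2L^2)$. For white inputs, $S$ is a spherical shell.

This sum is the trace of the quadratic form $\int_SF^2$ on $V_t$, whose eigenvalues lie in $[0,1]$. Eigenvalues below $1/(4L^2)$ contribute at most $D/(4L^2)$. Hence at least $D/(4L^2)\ge M$ eigenvalues are at least $1/(4L^2)$. On the span of their eigenvectors, (19) holds with $\Lambda=4L^2C^Le^t$. By (20), there are points $z_1,\dots,z_M\in S$ with

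$$
\lambda_M(K_{\bar u,1})\ge e^{-t-o(t)},\qquad\text{and hence}\qquad\lambda_M(R)\ge e^{-t-\theta_*-o(t)}.\tag{21}
$$

It remains to prove (6) with $\Gamma=e^{-\theta_*+o(t)}$.

**Fourth moments.** Write $\|w\|_*^2=w^\top K_{0,1}w$, and use the same notation for the induced operator norm. The matrix $K_{0,1}$ is obtained from $K_{\bar u,1}$ by multiplying on both sides by a diagonal matrix with entries at least one. Its trace is $M$. By (21), its eigenvalues eventually lie in $[e^{-2t},e^{2t}]$.

Fix a scalar $a<2$ exceeding all possible values of $b_\ell$. Given $v$, put $\tilde v_j=v_je^{-\tilde u[z_j]/2}$ and $m(\xi)=\sum_j\tilde v_je^{\mathrm i\xi\cdot z_j}$. Then

$$
v^\top K_{\tilde u,a}v=(2\pi a)^{-L/2}\int|m|^2e^{-\|\xi\|^2/2a}\,d\xi\le C^L\|\tilde v\|_1\Big(\int|m|^2e^{-\|\xi\|^2/2}\,d\xi\Big)^{1/2}.
$$

We bounded one factor $|m|$ by $\|\tilde v\|_1$ and applied Cauchy–Schwarz, using $1/(2a)>1/4$. With (11), this gives

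$$
E\{f_v^4\}\le C^L\,\|\tilde v\|_1^2\,\|\tilde v\|_*^2.\tag{22}
$$

On the other hand, $E\{f_v^2\}=c_2\|e^{-\Phi}\tilde v\|_*^2$, where $\Phi=\operatorname{diag}(\bar u[z_j]/4)$. We must therefore bound $\|e^\Phi\|_*$.

**The multiplier $e^\Phi$.** We first show that $\|\Phi\|_*\le Ct$. Expanding $e^{z\cdot z'}$ gives

$$
\|w\|_*^2=\sum_\nu\hat w_\nu^2,\qquad\hat w_\nu=\sum_jw_je^{-\|z_j\|^2/2}\frac{z_j^\nu}{\sqrt{\nu!}}.
$$

With $\mathbf e_\ell$ the coordinate vectors,

$$
\widehat{\Phi w}_\nu=\sum_\ell\frac{\bar u_\ell}4\sqrt{(\nu_\ell+1)(\nu_\ell+2)}\;\hat w_{\nu+2\mathbf e_\ell}.
$$

Since $\bar u_\ell<4$, the square of this expression is at most $(|\nu|+L)\sum_\ell(\nu_\ell+2)\hat w_{\nu+2\mathbf e_\ell}^2$. For any positive integer $d$, it follows that

$$
\sum_{|\nu|\le d}\widehat{\Phi w}_\nu^{\,2}\le(d+L)(d+2)\|w\|_*^2.
$$

For the remaining indices, Cauchy–Schwarz gives

$$
\begin{aligned}
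\sum_{|\nu|>d}\widehat{\Phi w}_\nu^{\,2}
&\le\|\Phi w\|^2\sum_je^{-\|z_j\|^2}\sum_{k>d}\frac{\|z_j\|^{2k}}{k!}\\
&\le(4At)^2e^{2t}\|w\|_*^2\cdot M\,2^{-d}e^{4At}.
\end{aligned}
$$

This is at most $\|w\|_*^2$ for $d=\lceil Ct\rceil$ with $C$ large. Thus $\|\Phi\|_*\le Ct$.

Now put $\Psi=\Phi-(u_*/4)I$, a diagonal matrix with entries in $[0,\Delta]$. We have two bounds on its powers:

$$
\|\Psi^k\|_*\le(Ct)^k,\qquad\|\Psi^k\|_*\le e^{2t}\Delta^k.
$$

The second comes from comparing $\|\cdot\|_*$ with the Euclidean norm. Take their geometric mean with weights $1-\varepsilon$ and $\varepsilon$, and sum the exponential series. With $\varepsilon=(\log L)^{-1/2}$, we get

$$
\|e^\Psi\|_*\le\exp\big(2\varepsilon t+CtL^{-\varepsilon}\big)=e^{o(t)}.\tag{23}
$$

Consequently $\|\tilde v\|_*^2\le e^{u_*/2+o(t)}E\{f_v^2\}$. By (8), we also have $\|\tilde v\|_1^2\le Me^{-\theta_*-u_*/2}\|v\|^2$. Substituting both into (22) proves (6) with $\Gamma=e^{-\theta_*+o(t)}$. Equations (7) and (21) then give $\tau\le e^{t+o(t)}$, which matches Theorem 1.

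**Theorem 4 (Exact exponent in high dimension).** *Under Assumption 1, if $L\to\infty$ and $M^{1/L}\to\infty$, at any relative speed, then*

$$
\log\tau^*(M)=(1+o(1))\,T_-(M).
$$

The Corollary is sharp in the same limit. For a noise-free unit-norm system in the span of this dictionary, $E\|f_{\alpha(n)}-f\|^2\le\sqrt M(\lambda_1/\lambda_M)\rho(G)^n\le e^{Ct-n/\tau}$. The whole $M$-dimensional span is therefore identified in $e^{t+o(t)}$ iterations.

### 3.6. Hollow dictionaries in fixed dimension

We finally fix $L\ge2$, $\sigma$ and $R_{xx}$, and allow constants to depend on them. We compare what a small hole gains in step size with what it costs in $\lambda_M$.

**Gain.** We use the following comparison of kernels:

$$
s'<s\ \text{ and }\ s+2a<s'+2a'\quad\Longrightarrow\quad K_{s,a}\preceq C\,K_{s',a'}.\tag{24}
$$

To prove it, put $d=s'+a'-s-a$ and $d'=a'-a$, so that $|d|<d'$ entrywise. The ratio $K_{s',a'}/K_{s,a}$ is the kernel $\exp(-\frac12d[z]-\frac12d[z']+\sum_\ell d'_\ell z_\ell z'_\ell)$. The Taylor series of $e^{d[z]/2}$ shows that the constant function $1$ belongs to its Hilbert space, with squared norm $\prod_\ell(1-d_\ell^2/d_\ell'^2)^{-1/2}$. The ratio therefore dominates a positive constant kernel, and the Schur product theorem gives (24).

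Take the Hermite system (12) with $s=u-\vartheta$, for a scalar $\vartheta$. By (24), $K_{\tilde u-\vartheta,a}\preceq CK_{s_p,a_p}$ provided that

$$
s_p<\tilde u-\vartheta,\qquad\tilde u-\vartheta+2a<s_p+2a_p.
$$

At $(\vartheta,p,a)=(0,\frac12,b)$, with $\chi=\cosh(\beta(u)/2)>1$, these conditions read

$$
2\chi(\chi-1)<\frac{2\chi^2(\chi^2-1)}{\chi^2+1},\qquad2\chi^2<2\chi(\chi+1).
$$

Both hold strictly. By continuity, the conditions hold for some $\vartheta>0$, $p>\frac12$ and $b<a<2$, which we fix.

Put $w_j=v_je^{-\vartheta\|z_j\|^2/2}$ and $m_\nu=\sum_jw_jH_\nu(z_j)$. By (11), (12) and Cauchy–Schwarz,

$$
E\{f_v^4\}\le C\Big(\sum_\nu e^{-p\beta\cdot\nu}m_\nu^2\Big)^2\le C\Big(\sum_\nu e^{-\beta\cdot\nu}m_\nu^2\Big)\Big(\sum_\nu e^{-(2p-1)\beta\cdot\nu}m_\nu^2\Big).
$$

The first factor is a constant multiple of $E\{f_v^2\}$. The second is at most $C\|w\|_1^2$, because the kernels in (12) are bounded. Hence

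$$
\min_j\|z_j\|\ge r\quad\Longrightarrow\quad\text{(6) holds with }\Gamma=CMe^{-\vartheta r^2}.\tag{25}
$$

**Cost.** Return to $s=u$. For a small fixed $\varepsilon>0$ and large $t$, let $r^2=\varepsilon^2t$ and $S=\{r^2\le\|z\|^2\le r^2+4At\}$. We construct a space $V$ such that

$$
\dim V\ge\dim V_t-C\varepsilon^3t^L,\qquad\|F\|_{\mathcal H_u}^2\le Ce^t\int_SF^2\quad(F\in V),\tag{26}
$$

with $C$ independent of $\varepsilon$ and $t$.

*Case $L\ge3$.* Taking $p=1/t$ in (12) gives $\sum_{\beta\cdot\nu\le t}H_\nu(z)^2\le Ct^{L/2}$. The form $\int_{\|z\|<r}F^2$ on $V_t$ thus has trace at most $C\varepsilon^Lt^L$. Let $V$ be spanned by its eigenvectors with eigenvalue at most $1/4$. This discards at most $4C\varepsilon^Lt^L$ dimensions. Each $F\in V$ has at least half of $\|F\|_2^2$ in $S$, so (14) gives (26).

*Case $L=2$, white input.* The preceding count would lose order $\varepsilon^2t^2$ dimensions, which is too many. Instead we move most of the affected functions outward. The space $V_t$ has the basis

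$$
Y(z)\,\|z\|^{2k}e^{-\gamma\|z\|^2/2},\qquad\beta(l+2k)\le t,
$$

where $Y$ runs over the nonzero real and imaginary parts of $(z_{(1)}+\mathrm iz_{(2)})^l$, and $z_{(1)},z_{(2)}$ are the coordinates of $z$. Put $l_0=2r\sqrt{At}$ and $t'=t-(u+2)r^2$. Let $V'$ be the part of $V_t$ with $l\ge l_0$, and $V''$ the part of $V_{t'}$ with $l<l_0$.

For $F\in V'$, the angular part of the gradient gives

$$
\frac{l_0^2}{r^2}\int_{\|z\|<r}F^2\le\int\|\nabla F\|^2\le At\|F\|_2^2.
$$

The hole thus carries at most $1/4$ of $\|F\|_2^2$, and the norm bound in (26) holds on $V'$.

On $V''$, define the injective linear map $U:Y\varphi(\|z\|^2)\mapsto Y\varphi(\|z\|^2-r^2)$. In the variable $w=\|z\|^2$, the integral of $Y^2\varphi^2$ has radial weight $w^l$, which is nondecreasing. Hence

$$
\int_S(UF)^2\ge\int_{B_t}F^2\ge\tfrac34\|F\|_2^2.
$$

Next, $\|F\|_{\mathcal H_u}$ is the norm of $e^{(1+u)\|z\|^2/2}F$ in Fock space, where the monomials $z^\nu/\sqrt{\nu!}$ are orthonormal. There the functions $Y\|z\|^{2k}$ are orthogonal, and multiplication by $\|z\|^2$ is adjoint to the Laplacian. The Laplacian maps $Y\|z\|^{2k}$ to $4k(k+l)Y\|z\|^{2k-2}$, so successive squared norms have ratio $4k(k+l)\ge4k^2$. The operator $\partial_w:Yw^k\mapsto kYw^{k-1}$ therefore has norm at most $1/2$. In Fock space, $U$ acts as $e^{(1+u)r^2/2}e^{-r^2\partial_w}$. It follows that

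$$
\|UF\|_{\mathcal H_u}^2\le e^{(u+2)r^2}\|F\|_{\mathcal H_u}^2\le Ce^t\|F\|_2^2.
$$

So the norm bound in (26) also holds on $UV''$. The spaces $V'$ and $UV''$ have different angular frequencies, and are orthogonal for both quadratic forms in (26). Their sum $V$ has dimension at least $\dim V_t-C(l_0+1)(r^2+1)$. This proves (26).

**Balance.** By (13) and (26), $\dim V\ge M$ for $t=(1+C\varepsilon^3)T_+(M)$ with a suitable $C$. Equation (20) gives a dictionary in $S$ with $\lambda_M\ge e^{-t-o(t)}$. By (7) and (25),

$$
\log\tau\le(1-\vartheta\varepsilon^2+o(1))(1+C\varepsilon^3)\,T_+(M).
$$

For small $\varepsilon$, the limiting coefficient is less than one. Together with (17), this proves:

**Theorem 5 (The fastest dictionaries are hollow).** *Fix $L$, $\sigma$ and $R_{xx}\succ0$. Suppose that $L\ge3$, or that $L=2$ and $R_{xx}$ is a multiple of the identity. There is $c>0$ such that, for all large $M$,*

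$$
\log\tau^*(M)\le(1-c)\,T_+(M),
$$

*and every design of size $M$ with $\tau\le2\tau^*(M)$ satisfies*

$$
\eta\ge\exp(cM^{1/L}),\qquad\min_j\|x_{\omega_j}\|\ge c\,M^{1/(2L)}.
$$

## 4. Examples

We evaluate the exponents in two settings. The figures come from (1) and concern large dictionaries.

The first experiment of [6] uses $L=2$, $\sigma=0.25$, and an input covariance with eigenvalues $0.375$ and $0.125$. Thus $u=(1/6,1/2)$. For the matrix $G_\omega$ with these parameters, Theorems 1 and 3 give

$$
1.008\sqrt M\le\log\tau^*(M)\le1.048\sqrt M\quad\text{for all large }M.
$$

The optimal exponent is therefore known to within 4%. More generally, $\beta(s)=2\operatorname{arcsinh}\sqrt{s/2}$ is concave in $\sqrt s$, so $T_+/T_-\le(1+\max_\ell u_\ell/4)^{1/2}$. The two bounds are close whenever the kernel is narrow.

For the second example, take white inputs of variance $\sigma_x^2$, bandwidth $\sigma=2\sigma_x$, and $M=m^L$ with $L,m\to\infty$. The limiting value of $(\log\tau)/(Lm)$ is:

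- at least $\operatorname{arccosh}5\approx2.29$ for grids;
- $e^{-1}\operatorname{arccosh}5\approx0.84$ for the best designs with bounded step size;
- $e^{-1}\operatorname{arccosh}3\approx0.65$ for the best designs overall.

The ratio of the last two values grows without bound for wider kernels, since $\beta(u)\to\infty$ while $\beta(\bar u)<\operatorname{arccosh}5$.

## 5. Conclusion and perspectives

At a fixed bandwidth, no pre-tuning prevents the time constant of Gaussian KLMS from growing exponentially in $M^{1/L}$. Relative to the best design with bounded step size, the largest possible gain in the exponent amounts to replacing $R_{xx}$ by $R_{xx}+\sigma^2I/4$. None of this gain is available for scalar inputs, and all of it is available as the dimension grows.

The hollow dictionaries are extremal for convergence speed, and we make no claim about their approximation error for a given system. Their form suggests that a design procedure based on [6] should constrain $J_{\min}$ when it minimizes $\rho(G)$. The exact exponent for fixed $L\ge2$ remains open, as does Theorem 5 for colored inputs in dimension two.
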